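\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\area}{\mathrm{AREA}}
\newcommand{\eps}{\varepsilon}

\title{Simpler proofs of approximation guarantees for the\\
Square Min-Sum Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Square Min-Sum Bin Packing Problem (SMSBPP) asks for an axis-parallel
packing of $n$ squares into unit square bins numbered $1,2,\dots$ that
minimizes the sum, over all squares, of the number of the bin holding the
square. Saraiva and Schouery gave a $(\sqrt{205}-12+\delta)$-approximation
with running time $O(n\log n)$ for every fixed $\delta>0$, and a PTAS. We
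give short proofs of stronger forms of both results. We show that their
first algorithm has ratio at most $\sqrt{205}-12$, even without its
exhaustive search on short lists. We then give a self-contained PTAS that
cuts the sorted list once, packs the two parts separately, and concatenates
the packings. For every fixed accuracy it uses $O(n\log n)$ arithmetic
operations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bin packing is usually judged by the number of bins used. When the bins are
processed one after another, it is just as natural to ask how long the
average item waits. This leads to the Min-Sum Bin Packing Problem (MSBPP),
in which an item placed in the $j$-th bin pays~$j$.

\citet{SS} introduced the version in which items and bins are squares
(SMSBPP) and proved two theorems about it. The first gives, for every fixed
$\delta>0$, a $(\sqrt{205}-12+\delta)$-approximation that runs in
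$O(n\log n)$ time. The second gives a polynomial-time approximation scheme
(PTAS). The purpose of this paper is to prove both theorems more simply.

Our PTAS rests on the fact that \emph{any} $\ell$ squares, whatever their
sizes, are easy to pack with an additive error that is a small fraction
of~$\ell^2$. We can afford this error for the $\ell$ largest items when
$\ell$ is of order $\sqrt{\opt}$. All other items are then necessarily tiny,
and a greedy rule packs them almost optimally. Finally, because the harmonic
series diverges, $\ell$ can be chosen so that the large items lose little by
waiting for all the tiny ones. Each of these three statements is one short
lemma. The scheme takes $O(n\log n)$ time for fixed accuracy, so it alone
achieves both guarantees of Saraiva and Schouery.

Section~\ref{sec:prev} reviews earlier work and the ideas we borrow.
Section~\ref{sec:def} fixes notation and proves two lower bounds.
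Section~\ref{sec:approx} treats the particular algorithm behind the first
theorem of \citet{SS}, and removes both $\delta$ and the exhaustive search.
Section~\ref{sec:ptas} contains the PTAS and can be read directly after
Section~\ref{sec:def}. Section~\ref{sec:concl} concludes.

\section{Previous work}\label{sec:prev}

In one dimension, \citet{EL} gave a PTAS for the weighted form of MSBPP.
\citet{EJL} gave a simpler one for unit weights and analyzed Next Fit
Increasing. Lemma~\ref{lem:area} below is an item-by-item form of their lower
bound. \citet{Sagnol} analyzed further heuristics for the weighted problem.
Like him, and like \citet{FLT} for min-sum set cover, we compare two
solutions by counting what remains after the first $t$ steps.

The closest work is that of \citet{SS}, whose proofs are the only ones we
know for squares. Their constant-factor algorithm follows \citet{vanStee} in
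combining Next Fit Decreasing Height (NFDH) with the First Fit Decreasing
Size algorithm (FFDS) of \citet{FMW}. In Section~\ref{sec:approx}, the
algorithm and the idea of mixing two lower bounds are theirs. We replace
their maximization of a function of several variables by one application of
the AM--GM inequality.

Their PTAS, modeled on that of \citet{EJL}, first removes a class of medium
items to create a gap in the sizes. It packs the small items with a Next Fit
Increasing Height rule (NFIH) that overfills the bins, and then repairs this
packing. It merges the result with a packing of the large items, in one of
two ways, and finally reinserts the medium items. From this scheme we keep
the increasing levels, the idea of placing small items before large ones,
and Observation~\ref{obs:super}. We need no medium items, no repair, and no
case distinction for the merge.

For the large items we use standard tools: the linear grouping of
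\citet{FL}, the enumeration of bin patterns as done for squares by
\citet{BCKS}, and a coarse rounding of multiplicities. Our choice of the cut
is an averaging argument in the spirit of the shifting technique of
\citet{HM}. No result of these papers is assumed in Section~\ref{sec:ptas}.

\section{Definitions and preliminaries}\label{sec:def}

An instance $I$ is a list of $n\ge1$ squares, called items, with rational
side lengths, called sizes. After sorting, we may assume that the sizes are
$0<s_1\le\dots\le s_n\le1$. A packing $P$ places the items in unit square
bins $B_1,B_2,\dots$, parallel to the axes and with disjoint interiors. Its
cost is $V(P)=\sum_j j|B_j|$, and $\opt(I)$ is the least possible cost. If
$u_t(P)$ denotes the number of items outside the first $t$ bins, then
\begin{equation}\label{eq:tail}
V(P)=\sum_{t\ge0}u_t(P).
\end{equation}
The cheapest order for a given collection of bins is by non-increasing
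number of items. We write $\area(X)$ for the total area of a set $X$ of
items. Running times count arithmetic operations and comparisons; for fixed
accuracy, all numbers that occur have polynomial length.

Define
\[
\lambda_i=\lceil s_1^2+\dots+s_i^2\rceil\quad(1\le i\le n),
\qquad \Lambda=\sum_{i=1}^n\lambda_i,
\]
and let $\lambda_i=0$ for $i\le0$.

\begin{lemma}\label{lem:area}
$\Lambda\le\opt(I)$.
\end{lemma}
\begin{proof}
If the $i$-th cheapest item of a packing costs $c$, then the first $c$ bins
hold at least $i$ items. Their area is at least $s_1^2+\dots+s_i^2$, so
$c\ge\lambda_i$.
\end{proof}

\begin{obs}\label{obs:super}
If $I$ is partitioned into $S$ and $L$, then $\opt(S)+\opt(L)\le\opt(I)$.
\end{obs}
\begin{proof}
Restrict an optimal packing of $I$ to $S$ and to $L$. The two costs add up
to $\opt(I)$.
\end{proof}

\section{A $(\sqrt{205}-12)$-approximation}\label{sec:approx}

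A \emph{level} is a row of items of total width at most $1$, and its height
is the size of its largest item. To pack a list by \emph{next fit}, we put
the items into levels in the given order, starting a new level whenever the
width would exceed~$1$. We then stack the levels into bins in order, starting
a new bin whenever the height would exceed~$1$. NFDH is next fit in
non-increasing order of size.

FFDS packs items of size greater than $1/3$. It opens one bin for each item
larger than $1/2$. It then distributes the others, largest first, in batches:
three next to a single such item if they fit, and otherwise four in a new
bin. Only the last batch can be short, so all bins but at most one hold
exactly one or four items. Both algorithms take $O(n\log n)$ time. In this
section only, we use two published results.
\begin{itemize}
\item If all sizes are at most $1/3$, every bin of NFDH except the last
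contains area at least $9/16$ \citep{vanStee}.
\item If all sizes exceed $1/3$, FFDS uses the minimum number of bins
\citep{FMW}.
\end{itemize}

Algorithm~\ref{alg:approx} is the algorithm of \citet{SS} without its initial
step, which solves lists shorter than a threshold $n_0(\delta)$ exactly.

\begin{algorithm}[ht]
\caption{$(\sqrt{205}-12)$-approximation for SMSBPP}\label{alg:approx}
\begin{algorithmic}
\State Step 1: Let $S$ be the items of size at most $1/3$, and $L$ the rest.
\State Step 2: Scan $S$ from the smallest item, forming nonempty groups
$G_1,\dots,G_q$. Close a group as soon as its area exceeds $1$.
\State Step 3: Pack $G_1,\dots,G_q$ in turn by NFDH, each starting in a new
bin.
\State Step 4: Pack $L$ by FFDS and append its bins by non-increasing number
of items.
\end{algorithmic}
\end{algorithm}

\subsection{Bounds}

Let $\ell=|L|$, let $m$ be the number of bins used in Step~3, and write
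$\Lambda=R+T$ with $R=\sum_{i\le|S|}\lambda_i$. By Lemma~\ref{lem:area},
$R\le\opt(S)$.

Each group has area at most $10/9<2\cdot9/16$, so it takes at most two bins.
An item $i$ of $G_j$ thus costs at most $2j$, while $\lambda_i\ge j$. Hence
the items of $S$ cost at most $2R$ in total.

The sorted FFDS packing is optimal for $L$. To see this, let it have $b$
bins. A bin holds at most four items of $L$, and $L$ needs $b$ bins, so every
packing of $L$ has $u_t\ge\max\{\ell-4t,\,b-t,\,0\}$. The sorted FFDS packing
attains this for every $t$, because either its first $t$ bins hold four items
each or all its later bins hold one. Optimality follows from~\eqref{eq:tail}.

Step~4 delays each item of $L$ by $m$ bins, so the output $P$ satisfies
\begin{equation}\label{eq:alg}
V(P)\le 2R+m\ell+\opt(L).
\end{equation}

\subsection{Analysis of the algorithm}

Let $\alpha=\sqrt{205}-13\approx1.3178$, the positive root of
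$10\alpha(\alpha-1)=9(2-\alpha)^2$.

\begin{lemma}\label{lem:delay}
$m\ell\le(\alpha-1)R+\alpha T$.
\end{lemma}
\begin{proof}
Since $T\ge\ell$, we may assume $m\ge2$. For $x\ge0$, AM--GM gives
$5(\alpha-1)x^2+\alpha\ell^2/18\ge(2-\alpha)x\ell$, that is,
\begin{equation}\label{eq:amgm}
2x\ell\le(\alpha-1)\cdot5x^2+\alpha\left(x\ell+\frac{\ell^2}{18}\right).
\end{equation}
Each of $G_1,\dots,G_{q-1}$ has area above $1$, and hence at least ten items.
Each item of $L$ has area above $1/9$. We also use
$\sum_{i=1}^p\lceil i/9\rceil\ge p^2/18+p/2$, where the difference between
the two sides is $v(9-v)/18$ for $v=p\bmod 9$.

If $G_q$ takes one bin, then $q\ge2$. For $x=q-1/2$ we have $m\le2x$,
\[
R\ge5q(q-1)+q\ge5x^2,\qquad
T\ge\sum_{i=1}^{\ell}\Bigl(q-1+\Bigl\lceil\frac i9\Bigr\rceil\Bigr)
\ge x\ell+\frac{\ell^2}{18},
\]
and \eqref{eq:amgm} gives the claim.

If $G_q$ takes two bins, its area is at least $9/16>5/9$. It also has at
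least ten items, since NFDH puts any nine items of $S$ in one bin. For $x=q$
we have $m\le2x$,
\[
R\ge5q(q+1)\ge5x^2+5,\qquad
T\ge\sum_{i=1}^{\ell}\Bigl(q-1+\Bigl\lceil\frac{i+5}9\Bigr\rceil\Bigr)
\ge x\ell+\frac{\ell^2}{18}-\frac{10}9.
\]
As $5(\alpha-1)>10\alpha/9$, the claim again follows from~\eqref{eq:amgm}.
\end{proof}

\begin{theorem}\label{thm:approx}
Algorithm~\ref{alg:approx} is a $(\sqrt{205}-12)$-approximation for SMSBPP
with running time $O(n\log n)$.
\end{theorem}
\begin{proof}
Each step takes $O(n\log n)$ time. By \eqref{eq:alg} and
Lemma~\ref{lem:delay}, and then by Lemma~\ref{lem:area} and
Observation~\ref{obs:super},
\[
V(P)\le R+\opt(L)+\alpha\Lambda\le(1+\alpha)\opt(I).\qedhere
\]
\end{proof}

Solving short lists exactly can only lower the cost. The first theorem of
\citet{SS} therefore follows for every $\delta>0$, whatever threshold is used.

\section{PTAS}\label{sec:ptas}

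Fix $0<\eps\le1/12$ with $1/\eps$ an integer, and let
$C=4\cdot9^{1/\eps}/\eps^2$. In this section, items are classified as small
or large by their position in the sorted list.

\begin{lemma}\label{lem:cut}
In linear time, the sorted list $I$ can be cut into a possibly empty prefix
$S$ and a suffix $L$ of $\ell\ge1$ items such that
\begin{enumerate}
\item[(a)] $\ell\,\lceil\area(S)\rceil\le\eps\Lambda$;
\item[(b)] every item of $S$ has size at most $\eps$;
\item[(c)] $\ell^2\le C\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N=\lceil\sqrt{2\Lambda}/\eps\rceil\le2\sqrt\Lambda/\eps$. Let $j$ be the
least integer $j\ge N$ with $j\lambda_{n-j}\le\eps\Lambda$. It exists because
$\lambda_{n-j}=0$ for $j\ge n$. Take $\ell=\min\{j,n\}$. Then (a) holds by the
choice of~$j$.

If $S$ has an item of size $s$, then $L$ has at least $N$ items, all of size
at least $s$. So
\[
\Lambda\ge(1+2+\dots+N)s^2\ge N^2s^2/2\ge\Lambda s^2/\eps^2,
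\]
which proves (b). Finally, the minimality of $j$ gives
\[
\Lambda\ge\sum_{t=N}^{j-1}\lambda_{n-t}
\ge\eps\Lambda\sum_{t=N}^{j-1}\frac1t\ge\eps\Lambda\ln\frac jN.
\]
Thus $\ell\le j\le e^{1/\eps}N\le\sqrt{C\Lambda}$, which proves (c).
\end{proof}

\subsection{Small items}

We pack $S$ by NFIH, without overfilling. That is, we put the items side by
side in non-decreasing order of size, starting a new level whenever the width
would exceed~$1$. The height of a level is the size of its last item. We
stack the levels into bins in order, starting a new bin whenever the height
would exceed~$1$. This takes linear time.

\begin{lemma}\label{lem:small}
If all items of $S$ have size at most $\eps$, then the NFIH packing $P$ uses
at most $2\lceil\area(S)\rceil$ bins, and $V(P)\le(1+6\eps)\opt(S)$.
\end{lemma}
\begin{proof}
Assume $S$ is nonempty, and let $B_1,\dots,B_m$ be the bins of $P$. Consider
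a bin $B_t$ with $t<m$, and let its levels have heights $H_1,\dots,H_r$.
These heights add up to more than $1-\eps$, and each of the levels has width
more than $1-\eps$. For $i\ge2$, the items of level $i$ have size at least
$H_{i-1}$. Therefore
\[
\area(B_t)\ge(1-\eps)(H_1+\dots+H_{r-1})\ge(1-\eps)(1-2\eps)
\ge1-3\eps\ge\frac34.
\]
In particular $m-1<2\,\area(S)$, which gives the bound on $m$.

Let $P^*$ be an optimal packing of $S$, and let $d_t=u_t(P)-u_t(P^*)$.
Suppose $d_t>0$, so that $1\le t<m$, and let $a$ be the area of the largest
item in $B_t$. The first $t$ bins of $P$ hold the smallest items of $S$, with
total area at least $(1-3\eps)t$, and every other item has area at least $a$.
The first $t$ bins of $P^*$ hold $d_t$ more items, so
$(1-3\eps)t+d_ta\le t$. Since $a|B_t|\ge3/4$, we get
\[
d_t\le4\eps\,t|B_t|.
\]
This is also true when $d_t\le0$, with $|B_t|=0$ for $t=0$ and $t>m$. Summing
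over $t$ and using~\eqref{eq:tail} gives $V(P)-\opt(S)\le4\eps V(P)$. Finally,
$1/(1-4\eps)\le1+6\eps$ for $\eps\le1/12$.
\end{proof}

\subsection{Large items}

The next lemma makes no assumption on the sizes. This is why no gap is needed
between $S$ and~$L$.

\begin{lemma}\label{lem:large}
For every integer $k\ge1$, any sorted list $L$ of $\ell\ge1$ items can be
packed at cost at most $\opt(L)+3\ell^2/k$, in time $O(\ell)$ plus a term
that depends only on $k$.
\end{lemma}
\begin{proof}
Cut $L$ into at most $k$ groups of $g=\lceil\ell/k\rceil$ consecutive items,
the last possibly shorter. The \emph{rounded size} of an item is the largest
size in its group. A \emph{pattern} specifies how many items to take from
each group, between $1$ and $k$ in total, such that they fit in one bin at
their rounded sizes. There are at most $M=(k+1)^k$ candidates. To test one,
try all ways of requiring, for each pair of squares, that one lie to the left
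of or below the other. Each way is a system of difference constraints on at
most $2k$ coordinates. So we find all patterns, with layouts, in time
depending only on~$k$.

Let $h=\lceil\ell/(k^2M)\rceil$. A \emph{plan} assigns to each pattern a
number of bins that is a multiple of $h$, without requesting more items from
any group than it has. A plan defines a packing: fill these bins, give each
remaining item its own bin, and order all bins by non-increasing number of
items. There are at most $(k^2M+1)^M$ plans, and the cost of each is a sum of
at most $k$ arithmetic progressions. We can thus find the cheapest plan in
time depending only on $k$, and we output its packing.

To bound its cost, we modify an optimal packing of $L$.
\begin{enumerate}
\item Split each bin $B$ into $\lceil|B|/k\rceil$ consecutive bins of at most
$k$ items. This adds at most $\ell/k$ bins, so the cost grows by at most
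$\ell^2/k$.
\item Set aside the last $g-1\le\ell/k$ items of $L$, and move every other
item $i$ to the place that item $i+g-1$ occupied. That place is large enough
for the rounded size of $i$, so every nonempty bin now follows a pattern. The
cost does not grow, since each place is used at most once.
\item For each pattern, set aside the contents of at most $h-1$ of its bins,
so that the number of its bins becomes a multiple of $h$. This removes at
most $kM(h-1)\le\ell/k$ items.
\item Delete the empty bins, and append one bin for each item set aside.
There are at most $2\ell/k$ such items and at most $\ell$ bins in all, so the
cost grows by at most $2\ell^2/k$.
\end{enumerate}
The result costs at most $\opt(L)+3\ell^2/k$. Ordering its bins by
non-increasing number of items does not increase the cost, and gives the
packing of a plan.
\end{proof}

\subsection{The PTAS algorithm}

Algorithm~\ref{alg:ptas} puts the three lemmas together.

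\begin{algorithm}[ht]
\caption{Approximation scheme for SMSBPP}\label{alg:ptas}
\begin{algorithmic}
\State Step 1: Sort $I$ and cut it into $S$ and $L$ by Lemma~\ref{lem:cut}.
\State Step 2: Pack $S$ by NFIH.
\State Step 3: Pack $L$ by Lemma~\ref{lem:large} with $k=C/\eps$, and append
these bins.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
For every integer $1/\eps\ge12$, Algorithm~\ref{alg:ptas} returns a packing
of cost at most $(1+11\eps)\opt(I)$, in time $O(n\log n)$ plus a term that
depends only on $\eps$. In particular, SMSBPP has a PTAS.
\end{theorem}
\begin{proof}
After sorting, each step takes linear time plus a term depending only
on~$\eps$. By Lemma~\ref{lem:cut}(b), Lemma~\ref{lem:small} applies to $S$,
so Step~3 delays each item of $L$ by at most $2\lceil\area(S)\rceil$ bins. By
Lemmas~\ref{lem:small} and~\ref{lem:large}, and then by
Lemma~\ref{lem:cut}(a) and~(c), the output $P$ satisfies
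\begin{align*}
V(P)&\le(1+6\eps)\opt(S)+\opt(L)+\frac{3\ell^2}{k}
      +2\ell\,\lceil\area(S)\rceil\\
    &\le(1+6\eps)\bigl(\opt(S)+\opt(L)\bigr)+3\eps\Lambda+2\eps\Lambda.
\end{align*}
By Observation~\ref{obs:super} and Lemma~\ref{lem:area}, this is at most
$(1+11\eps)\opt(I)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Both guarantees for SMSBPP come from packing a prefix of the sorted list
first and bounding the delay this causes to the other items. Cutting at size
$1/3$ gives the ratio $\sqrt{205}-12$. Cutting at a position chosen from the
area bound gives a PTAS that runs in $O(n\log n)$ time for fixed accuracy.
Our bound on the additive term in its running time is triply exponential in
$1/\eps$, so only Algorithm~\ref{alg:approx} is practical. We have not
determined the exact ratio of that algorithm.

\end{document}
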